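# The Faintest Long Edge Detectable on a Sublinear Budget: Sharp Thresholds for Straight Fibers in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A long straight edge can be found in a noisy image without reading most of its pixels. How faint may it be? We answer this question in the single-fiber model of Horev, Nadler, Arias-Castro, Galun, and Basri. An $n\times n$ image has a known background and Gaussian noise of known level $\sigma$, and may be crossed from side to side by one straight fiber of known contrast and width $w$. The budget is $nm$ pixels, where $w\ll m\ll n$. The existing guarantee requires a contrast of about $\sigma\sqrt{8\ln(nm)/(wm)}$. We prove that the asymptotically exact threshold over all adaptive algorithms is $\sigma\sqrt{2\ln(m/w)/(wm)}$, which depends on the budget per row but not on the image size. At any fixed factor above this threshold, a deterministic algorithm detects and localizes the fiber in $O(nm\ln m)$ arithmetic operations. We also determine the limiting minimax error below the threshold, and the exact threshold for nonadaptive sampling. The results on the number of sampled pixels extend to volumes of any fixed dimension.

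**Key words.** edge detection, sublinear algorithms, adaptive sampling, minimax testing

## 1. Introduction

At high noise levels, local gradients say little about the location of edges. A faint edge becomes visible only after averaging along it, so detection turns into a search over candidate curves [1, 12]. For large images, and even more for video, reading the data may already be too expensive. One would then like to know the smallest contrast that can be detected from a given number of pixels.

Horev et al. [9] initiated the study of this tradeoff for long straight edges. They showed that sampling whole columns is optimal among nonadaptive schemes, under a criterion based on pairwise Kullback–Leibler divergences. Their algorithm applies matched filters in two strips of width $L$, at a cost of $O(nL\ln L)$ operations. Let $m=2L$ be the number of pixels sampled per row. For a fiber of width at least $w$, their detection guarantee [9, Lemma 4.1 and (3.11)] requires, to leading order, the contrast

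$$\sigma\sqrt{\frac{8\ln(nm)}{wm}}. \tag{1.1}$$

This leaves two questions. (i) Can an algorithm do substantially better by choosing each pixel in light of those already seen? (ii) Below what contrast does every algorithm fail?

We answer both for a single straight fiber that crosses a known background in Gaussian noise. When $w\ll m\ll n$, the exact thresholds are

$$\sigma\sqrt{\frac{2\ln(m/w)}{wm}}\quad\text{(adaptive)},\qquad \sigma\sqrt{\frac{2\ln(nm/w^2)}{wm}}\quad\text{(nonadaptive)}. \tag{1.2}$$

Relative to (1.1), the adaptive threshold lowers the squared contrast by a factor of $4\ln(nm)/\ln(m/w)$. The constant 4 is the lesser part of this gain. It arises because [9] uses two strips and a derivative mask, which has the merit of not requiring a known background. The main gain is in the logarithm. For fixed $w$ and a budget of $n^\beta$ pixels, $1<\beta<2$, the ratio of logarithms tends to $\beta/(\beta-1)$. For budgets $n^{1+o(1)}$ it is unbounded. In particular, a one-pixel fiber of any fixed contrast can be detected with any fixed error probability in $O(n)$ operations, whereas nonadaptive schemes need order $n\ln n$ pixels.

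To see where the two logarithms come from, take $w=1$. A strip of width $m$ contains about $nm$ distinguishable lines, and about $m$ of them pass through each pixel. A nonadaptive test must rule out all $nm$ lines. An adaptive one need only thin them by a factor slightly larger than $m$, after which the survivors cover a small part of the image and are cheap to follow. Conversely, until this much thinning has occurred, nearly every pixel lies on a plausible line, and there is no good place to look next. Our main technical contribution is to prove this converse for arbitrary adaptive algorithms.

Section 2 gives the model and the precise results. Section 3 proves the lower bounds and describes the algorithm. Its error probability is analyzed in section 4 and its run-time in section 5. Section 6 discusses limitations.

### 1.1. Related work

The closest work is [9], from which we take the model and the use of matched filters in a contiguous strip. Wang et al. [16] extended that approach to curved edges, by detecting them in a few strips and then tracking them. Detection limits and fast algorithms for fully observed images appear in [1, 12]. We are not aware of an earlier sharp threshold for adaptive sampling of straight edges on a sublinear budget.

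Discarding most hypotheses by a cheap test and examining the rest more closely is an old idea. Blostein and Huang [3] pruned a tree of trajectories by sequential tests, and Meinshausen, Bickel, and Rice [11] studied hierarchical search under a cost constraint. Our algorithm belongs to this family. It is also known that adaptive sensing can remove the logarithm of the ambient dimension in sparse detection and estimation [6, 8]. In those models a coordinate can be measured repeatedly with fresh noise. Here each pixel has one noisy value, and the remaining logarithm is caused by the crossing of lines. Query lower bounds for planted graphs are given in [14] for adaptive queries and in [10] for nonadaptive ones.

Our nonadaptive lower bound uses the truncated second moment method, as in [5]. Truncated likelihood ratios were applied to adaptive queries in [15]. The geometric input to our adaptive bound is that two tubes with different directions have a short intersection, as in Córdoba's $L^2$ argument for the Kakeya maximal function [7]. The fast computation of line sums follows the Fourier approach to the discrete Radon transform [2].

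## 2. Problem setup

Fix an integer $q\ge1$ and write $[n]=\{1,\dots,n\}$. A pixel is a point $z=(x,y)\in[n]\times[n]^q$, and the pixels with a given $x$ form a *column*. Ordinary images have $q=1$, while volumes and videos have $q=2$. Throughout, $\|\cdot\|$ is the maximum norm.

For an integer width $w\geq 1$ and a line $f(x)=a+bx$ with $a,b\in\mathbb R^q$, let

$$\Gamma_f=\{(x,y)\in[n]\times\mathbb Z^q:\ f_i(x)<y_i\le f_i(x)+w,\quad i=1,\dots,q\}.$$

This set has exactly $w^q$ points in each column. We call it a *fiber* if $f(x)\in[0,n-w]^q$ for $1\le x\le n$, which implies $\|b\|\le1$. The parameters $a,b$ need not lie on any grid.

We observe $I=I_c+\xi$, where the $\xi(z)$ are independent $N(0,\sigma^2)$ variables. Under $H_0$, $I_c=0$. Under $H_\Gamma$, $I_c=\mu\mathbf 1_\Gamma$ for a fiber $\Gamma$. The corresponding laws are $\mathbb P_0$ and $\mathbb P_\Gamma$. The values of $\mu>0$, $\sigma$, and $w$ are known.

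An algorithm with budget $s$ reads at most $s$ pixels in total, and may be randomized. It is *nonadaptive* if the locations it reads do not depend on $I$. If $E$ is the event that it declares a fiber, its risk is

$$\mathbb P_0(E)+\sup_\Gamma\mathbb P_\Gamma(E^c).$$

Let $\mathcal R_{\rm ad}$ and $\mathcal R_{\rm na}$ be the infima of the risk over all algorithms and over nonadaptive algorithms, respectively. Neither definition restricts computation.

Put $m=s/n^q$. All parameters except $q$ may vary with $n$, subject to

$$m/w\to\infty,\qquad m/n\to0. \tag{2.1}$$

For $*\in\{{\rm ad},{\rm na}\}$, define

$$T_{\rm ad}=\frac mw,\qquad T_{\rm na}=\frac{nm}{w^2},\qquad \mu_*=\sigma\sqrt{\frac{2q\ln T_*}{mw^q}}. \tag{2.2}$$

**Theorem 2.1.** *Assume (2.1), and let $*\in\{{\rm ad},{\rm na}\}$. If $\mu^2/\mu_*^2\to\theta\in(0,\infty)$, then*

$$\mathcal R_*\to\max\{1-\theta,\,0\}.$$

**Theorem 2.2.** *Assume (2.1) and $\mu^2/\mu_{\rm ad}^2\to\theta\in(1,\infty)$. For large $n$ there is a deterministic algorithm with budget $s$ that has the following properties, uniformly over fibers $\Gamma=\Gamma_f$.*

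1. *Under $H_0$, it declares a fiber with probability $o(1)$.*
2. *Whenever $I_c\ge\mu\mathbf 1_\Gamma$ pointwise, it declares a fiber with probability $1-o(1)$.*
3. *Under $H_\Gamma$, with probability $1-o(1)$ it returns a line $g$ with $\max_{0\le x\le n}\|g(x)-f(x)\|=O(w)$.*
4. *For $q=1$, it uses $O(s\ln m)$ arithmetic operations on every input.*

*The implied constants depend only on $q$ and $\theta$.*

Property 2 covers wider and brighter fibers, as well as images with several bright fibers.

In the proofs we rescale so that $\sigma=1$, fix $\epsilon\in(0,1/20]$, and take $n$ large. The constants $C$ and those in $O(\cdot)$ depend only on $q,\theta,\epsilon$. All $o(1)$ terms are uniform over algorithms and fibers.

## 3. An adaptive approach to edge detection

We first determine what no sampling scheme can do, and then describe an algorithm that reaches this limit.

### 3.1. A random fiber

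Let $\Pi$ be the prior under which $a$ is uniform on $[0,(1-2\epsilon)n]^q$ and $b$ is independent and uniform on $[0,\epsilon]^q$. Since $w=o(n)$, it is supported on fibers. Put $p=\big(w/((1-2\epsilon)n)\big)^q$. For every pixel $z$,

$$\Pi(z\in\Gamma\mid b)\le p. \tag{3.1}$$

If $\Gamma$ contains two given pixels $z,z'$ whose columns are $D\ge1$ apart, then $b$ lies in a fixed cube of side $2w/D$. Hence

$$\Pi(z,z'\in\Gamma)\le p\Big(\frac{2w}{\epsilon D}\Big)^q. \tag{3.2}$$

Write $\mathbb P_\Pi=\int\mathbb P_\Gamma\,d\Pi$. The risk is at least $1+\mathbb P_0(E)-\mathbb P_\Pi(E)$. To bound this quantity we may condition on the algorithm's random choices and let it read extra pixels. We therefore consider deterministic algorithms that read exactly $s$ distinct pixels $z_1,\dots,z_s$.

Let $T=T_*$, according to the case under study, and set

$$B=T^{q(1-\epsilon)},\qquad K=\big\lfloor2(1-\epsilon)\mu^{-2}\ln B\big\rfloor.$$

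Then $K\sim(1-\epsilon)^2mw^q/\theta$. Since $T\le(n/w)^2$, we have

$$\frac{ps}K\to\theta_\epsilon:=\frac{\theta}{(1-\epsilon)^2(1-2\epsilon)^q},\qquad \mu^2p^2s=O\big((w/n)^q\ln T\big)=o(1). \tag{3.3}$$

Call a read of a pixel in $\Gamma$ a *hit*, and let $k_\Gamma(t)$ be the number of hits among the first $t$ reads. The likelihood ratio of $H_\Gamma$ to $H_0$ after these reads is

$$\Lambda_\Gamma(t)=\prod_{u\le t:\ z_u\in\Gamma}\exp\big(\mu I(z_u)-\mu^2/2\big).$$

The next lemma says that $K$ hits rarely raise this ratio above $B$.

**Lemma 3.1.** *For every fiber $\Gamma$,*

$$\mathbb P_\Gamma\big(\exists\, t\le s:\ k_\Gamma(t)\le K,\ \Lambda_\Gamma(t)>B\big)\le\frac{2}{\epsilon^2\ln B}=o(1).$$

*Proof.* Under $\mathbb P_\Gamma$,

$$\ln\Lambda_\Gamma(t)=\tfrac12\mu^2k_\Gamma(t)+\mu\sum_{u\le t:\ z_u\in\Gamma}\xi(z_u).$$

While $k_\Gamma(t)\le K$, the first term is at most $(1-\epsilon)\ln B$. The second term, stopped at the $K$th hit, is a martingale with variance at most $\mu^2K\le2\ln B$. Apply Doob's maximal inequality to its square, at level $(\epsilon\ln B)^2$. ∎

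### 3.2. Limits of nonadaptive sampling

**Proposition 3.2.** *Under (2.1), if $\mu^2/\mu_{\rm na}^2\to\theta\in(0,1)$, then $\liminf\mathcal R_{\rm na}\ge1-\theta$.*

*Proof.* Choose $\epsilon$ with $\theta_\epsilon<1$, and let $Q$ be the sampled set. By (3.1) and Markov's inequality, $\Pi(|\Gamma\cap Q|>K)\le ps/K$. Let $\Pi'$ be $\Pi$ conditioned on $|\Gamma\cap Q|\le K$. By (3.3), $\Pi'\le C\Pi$. Define

$$U=\int\Lambda_\Gamma(s)\mathbf 1\{\Lambda_\Gamma(s)\le B\}\,d\Pi'.$$

Lemma 3.1 gives $\mathbb E_0U=1-o(1)$.

For two fibers, let $k=|\Gamma\cap\Gamma'\cap Q|$. Under $\mathbb P_0$, the product of their truncated likelihood ratios has expectation at most

$$\min\{B,e^{\mu^2k}\}\le1+2\mu^2k+B\mu^2k\,\mathbf 1\{\mu^2k>1\}. \tag{3.4}$$

We claim that $\mu^2k>1$ forces their slopes to satisfy

$$\|b-b'\|\le4\mu^2w^{q+1}. \tag{3.5}$$

This is automatic if $\mu^2w^q\ge1/2$. Otherwise, the fibers share pixels in more than $1/(\mu^2w^q)$ columns, two of which are at a distance $D\ge1/(2\mu^2w^q)$. Both slopes then lie in one cube of side $2w/D$, which proves the claim.

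Under $\Pi\otimes\Pi$, the event (3.5) has probability $O((w\ln T/m)^q)$. Also, by (3.1), the conditional mean of $k$ given $b,b'$ is at most $sp^2$. Integrating (3.4), and using (3.3) and $T=nm/w^2$, we get

$$\mathbb E_0U^2\le1+C\mu^2p^2s\Big[1+B\Big(\frac{w\ln T}m\Big)^q\Big]\le1+o(1)+CT^{-q\epsilon}(\ln T)^{q+1}=1+o(1).$$

Thus $\mathbb E_0|U-1|=o(1)$, and

$$\mathbb P_\Pi(E)\le\frac{ps}K+\mathbb E_0[U\mathbf 1_E]+(1-\mathbb E_0U)\le\theta_\epsilon+\mathbb P_0(E)+o(1).$$

Let $\epsilon\to0$. ∎

### 3.3. Limits of adaptive sampling

Now let $T=m/w$. The preceding proof used the fact that a read hits the random fiber with probability at most $p$. An adaptive algorithm can steer toward the fiber and do much better. We show that it gains almost nothing in this way before the fiber's likelihood ratio exceeds $B$ or the fiber has been hit $K$ times.

Let $\tau_\Gamma$ be the first $t\le s$ at which $k_\Gamma(t)=K$ or $\Lambda_\Gamma(t)>B$, with $\tau_\Gamma=\infty$ if there is none. Define a random measure on fibers by

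$$d\nu_t=p^{-1}\Lambda_\Gamma(t-1)\,\mathbf 1\{t\le\tau_\Gamma,\ z_t\in\Gamma\}\,d\Pi.$$

Let $\rho_t$ be its total mass, and let $c_t(z)=\nu_t\{\Gamma:z\in\Gamma\}$. These quantities are determined by the first $t-1$ reads. On the event $t\le\tau_\Gamma$ we have $\Lambda_\Gamma(t-1)\le B$, so $\rho_t\le B$.

Put $\zeta_t=\exp(\mu I(z_t)-\mu^2/2)-1$. Under $\mathbb P_0$, this variable has mean zero and is independent of the first $t-1$ reads. Since $\mu^2=O(\ln T/T)\to0$,

$$\mathbb E_0\zeta_t^2=e^{\mu^2}-1=O(\mu^2),\qquad \mathbb E_0\zeta_t^4=e^{6\mu^2}-4e^{3\mu^2}+6e^{\mu^2}-3=O(\mu^4). \tag{3.6}$$

The stopped likelihood ratio can be written as

$$\Lambda_\Gamma(t\wedge\tau_\Gamma)=1+\sum_{u\le t}\Lambda_\Gamma(u-1)\mathbf 1\{u\le\tau_\Gamma,\ z_u\in\Gamma\}\,\zeta_u. \tag{3.7}$$

**Lemma 3.3.** *Let $G=\big(s^{-1}\sum_{t\le s}\mathbb E_0\rho_t^2\big)^{1/2}$. Then $G\le1+o(1)$.*

*Proof.* Set

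$$D_0=\lceil wT^{1-\epsilon}\rceil,\qquad D_1=\lceil B\rceil D_0,\qquad \eta=\mu^2w^qD_0\ln T.$$

Then $Bw^q\le D_0^q$ and $\eta=O(T^{-\epsilon}\ln^2T)=o(1)$.

We record three properties of the coefficients $c_t$. Every fiber has $w^q$ pixels per column, so for each $x$,

$$\sum_yc_t(x,y)=w^q\rho_t. \tag{3.8}$$

Let $D$ be the distance between the columns of $z$ and $z_t$. By definition and by (3.2),

$$c_t(z)\le\rho_t,\qquad\text{and}\qquad c_t(z)\le B\Big(\frac{2w}{\epsilon D}\Big)^q\le\frac{CD_0}D\quad\text{if }D>D_0. \tag{3.9}$$

Finally, a fiber is hit at most $K$ times up to its stopping time, so (3.1) gives

$$\sum_tc_t(z)\le BK. \tag{3.10}$$

*Reduction to a sum over all pixels.* Integrate (3.7), at time $t-1$, against $p^{-1}\Pi$ over the fibers that contain $z_t$. By (3.1), this gives the pathwise bound

$$\rho_t\le1+\sum_{u<t}c_u(z_t)\zeta_u.$$

Write $c_u=c_u'+c_u''$, where $c_u'$ is the restriction of $c_u$ to the columns within distance $D_1$ of that of $z_u$. For each fixed pixel $z$, consider the martingale maxima

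$$Y_z=\max_{t\le s}\Big|\sum_{u\le t}c_u'(z)\zeta_u\Big|,\qquad Z_z=\max_{t\le s}\Big|\sum_{u\le t}c_u''(z)\zeta_u\Big|.$$

Then $\rho_t\le1+Y_{z_t}+Z_{z_t}$. The pixels $z_t$ are distinct, so the inequalities of Minkowski and Jensen give

$$G\le1+\Big(\frac1s\sum_z\mathbb E_0Y_z^2\Big)^{1/2}+\Big(\frac1s\sum_z\mathbb E_0Z_z^4\Big)^{1/4}, \tag{3.11}$$

where both sums run over the entire image.

*Nearby columns.* By (3.8) and (3.9),

$$\sum_zc_t'(z)^2\le w^q\rho_t\Big[(2D_0+1)\rho_t+C\sum_{D_0<D\le D_1}\frac{D_0}D\Big]\le Cw^qD_0(\ln T)(\rho_t^2+\rho_t).$$

Doob's $L^2$ inequality and (3.6) now yield

$$\frac1s\sum_z\mathbb E_0Y_z^2\le\frac{C\mu^2}s\sum_t\mathbb E_0\sum_zc_t'(z)^2\le C\eta(G^2+G). \tag{3.12}$$

*Distant columns.* For $q=1$, extending the last calculation to all columns would introduce a factor $\ln n$. Fourth moments avoid it. The Burkholder–Rosenthal inequality [4, Theorem 21.1] states that martingale differences $d_t$ satisfy

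$$\mathbb E\max_t\Big|\sum_{u\le t}d_u\Big|^4\le C\,\mathbb E\Big(\sum_t\mathbb E[d_t^2\mid\text{past}]\Big)^2+C\sum_t\mathbb Ed_t^4,$$

with an absolute constant $C$. Combining this with (3.6), the Cauchy–Schwarz inequality, and (3.10), we obtain

$$\mathbb E_0Z_z^4\le C\mu^4\,\mathbb E_0\Big(\sum_tc_t''(z)^2\Big)^2\le C\mu^4BK\,\mathbb E_0\sum_tc_t''(z)^3.$$

By (3.8) and (3.9),

$$\sum_zc_t''(z)^3\le Cw^q\rho_t\sum_{D>D_1}\frac{D_0^2}{D^2}\le\frac{Cw^qD_0\rho_t}B.$$

Since $\mu^2K\le2q\ln T$, it follows that

$$\frac1s\sum_z\mathbb E_0Z_z^4\le C\mu^4Kw^qD_0G\le C\eta G. \tag{3.13}$$

If $G\ge1$, then (3.11)–(3.13) give $G\le1+C\eta^{1/4}G$. As $G$ is finite and $\eta\to0$, the lemma follows. ∎

**Proposition 3.4.** *Under (2.1), if $\mu^2/\mu_{\rm ad}^2\to\theta\in(0,1)$, then $\liminf\mathcal R_{\rm ad}\ge1-\theta$.*

*Proof.* The event $\{t\le\tau_\Gamma,\ z_t\in\Gamma\}$ is determined by the first $t-1$ reads. A change of measure therefore gives

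$$\int\mathbb E_\Gamma\, k_\Gamma(s\wedge\tau_\Gamma)\,d\Pi=\sum_t\int\mathbb P_\Gamma(t\le\tau_\Gamma,\ z_t\in\Gamma)\,d\Pi=p\sum_t\mathbb E_0\rho_t\le psG.$$

If $\tau_\Gamma\le s$, then either $k_\Gamma(\tau_\Gamma)=K$ or the event in Lemma 3.1 occurs. By Markov's inequality, Lemma 3.3, and (3.3),

$$\int\mathbb P_\Gamma(\tau_\Gamma\le s)\,d\Pi\le\frac{psG}K+o(1)\le\theta_\epsilon+o(1). \tag{3.14}$$

Next let $U=\int\Lambda_\Gamma(s\wedge\tau_\Gamma)\,d\Pi$. By (3.7), $U=1+p\sum_t\rho_t\zeta_t$. Hence $\mathbb E_0(U-1)^2\le C\mu^2p^2sG^2=o(1)$, and

$$\int\mathbb P_\Gamma(E,\ \tau_\Gamma>s)\,d\Pi\le\mathbb E_0[U\mathbf 1_E]\le\mathbb P_0(E)+o(1).$$

Adding (3.14) gives $\mathbb P_\Pi(E)-\mathbb P_0(E)\le\theta_\epsilon+o(1)$. Let $\epsilon\to0$. ∎

### 3.4. An optimal sublinear algorithm

The algorithm, outlined in Figure 1, screens one strip with a threshold that lets many false candidates through. It then follows the survivors across strips of doubling width.

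> **ADAPTIVE SUBLINEAR EDGE DETECTION**
>
> **Input:** image $I$, budget $s$, contrast $\mu$, width $w$, accuracy $\epsilon$
>
> **Output:** a decision and, if one is found, a line
>
> 1. Extract one strip.
> 2. Screen a grid of candidate lines in that strip.
> 3. Refine the survivors and retest them on new columns.
> 4. Decide according to whether any candidate remains.

**Figure 1.** *The adaptive algorithm.*

*Parameters.* Let $T=T_{\rm ad}$ unless stated otherwise, and put

$$\lambda=\sqrt{2q\ln T},\qquad L=\Big\lceil\frac{(1+6\epsilon)^2\lambda^2}{\mu^2w^q}\Big\rceil\sim\frac{(1+6\epsilon)^2m}\theta,\qquad N=w^qL.$$

Thus

$$(1+6\epsilon)\lambda\le\mu\sqrt N\le2\lambda. \tag{3.15}$$

Let $\ell_j=2^jL$ and $J=\lfloor\log_2(n/L)\rfloor$, so that $J\to\infty$. The strip $X_0$ consists of columns $1,\dots,L$. For $1\le j\le J$, the strip $X_j$ consists of columns $\ell_{j-1}+1,\dots,\ell_j$. We write $|X_j|$ for the number of columns and put $N_j=w^q|X_j|$. Strips extend over all $y\in\mathbb Z^q$, with $I=0$ outside the image.

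*Candidate lines.* Set

$$r=\lceil9q/\epsilon\rceil,\qquad\delta=\frac{w}{2r^3}. \tag{3.16}$$

The set $\mathcal F_j$ of candidates at level $j$ consists of the lines $a+bx$ with $a\in\delta\mathbb Z^q$ and $b\in(\delta/\ell_j)\mathbb Z^q$. At level 0 we also require $a\in[-6w,n+6w]^q$ and $\|b\|\le2$. Hence

$$|\mathcal F_0|=O\big((nm/w^2)^q\big). \tag{3.17}$$

Let $d_j(f,g)=\max_{0\le x\le\ell_j}\|f(x)-g(x)\|$. A candidate $g'\in\mathcal F_j$ is a *child* of $g\in\mathcal F_{j-1}$ if $d_{j-1}(g,g')\le10w$. Each candidate has at most $\Delta=O(1)$ children.

*Masks.* A *mask* $h_g$ for $g=a+bx\in\mathcal F_0$ is a mixture of indicator functions of $N$-point subsets of $X_0\cap\{\|y-a\|\le5L\}$. We require the sets $\Gamma_{g+v}\cap X_0$ with $\|v\|\le\delta$ to carry total weight at least $1-\epsilon/4$. The indicator of $\Gamma_g\cap X_0$ is one such mask, and section 5 gives another that is faster to apply. Every mask satisfies $0\le h_g\le1$ and $\sum_zh_g(z)^2\le N$.

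**Step 1: Strip extraction.** Let $\kappa=\min\{1,(1-2\epsilon)m/L\}$. If $\kappa=1$, read all pixels of $X_0$. Otherwise, draw a uniformly random arc $W$ of length $\kappa n$ in $\mathbb R/n\mathbb Z$, and keep only the candidates in $\mathcal F_0$ with $a_1\bmod n\in W$. Then read the pixels of $X_0$ whose coordinate $y_1$ is within $5L$ of $W$ modulo $n$. In both cases, the number of reads is at most

$$Ln^{q-1}(\kappa n+10L+1)\le(1-\epsilon)s.$$

**Step 2: Screening.** A kept candidate $g\in\mathcal F_0$ survives if

$$R_0(g):=\sum_zh_g(z)I(z)\ge(1+2\epsilon)\lambda\sqrt N.$$

**Step 3: Refinement.** For $j=1,\dots,J$, examine each distinct child $g$ of the survivors at level $j-1$. It survives if

$$R_j(g):=\sum_{z\in\Gamma_g\cap X_j}I(z)\ge\tfrac12\mu N_j.$$

Each examination is charged $N_j$ reads. If the next one would raise the total charge above $\epsilon s$, stop and declare a fiber. We call this an *overflow*.

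**Step 4: Decision.** If some candidate survives level $J$, declare a fiber and return any such candidate. Otherwise, declare that there is none.

By construction, the algorithm never reads more than $s$ pixels. Its *nonadaptive version* uses $T=T_{\rm na}$, performs only steps 1 and 2, and declares a fiber if any candidate survives.

## 4. Theoretical analysis

We first show that every fiber is tracked by a chain of candidates. Simply rounding its parameters does not suffice: when $w=1$, an arbitrarily small displacement of a line can change all of its pixels. Appendix A resolves this difficulty.

**Lemma 4.1.** *For every fiber $\Gamma_f$ there are $g_j\in\mathcal F_j$, $0\le j\le J$, each a child of the preceding one, such that*

$$|\Gamma_f\cap\Gamma_{g_j+v}\cap X_j|\ge(1-\epsilon)N_j\qquad\text{whenever }\|v\|\le\delta.$$

*Proof.* Apply Lemma A.1 to $f$ and $X_j$, obtaining a line $f'$. Round its coefficients to the grid of level $j$, and call the result $g_j$. Then $d_j(g_j,f')\le\delta$, so Lemma A.1 gives the stated overlap.

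We have $\|f'-f\|\le1$ on $X_j$, and $|X_j|\ge\ell_j/2$. For $L\ge10$, the slope of $f'-f$ thus has norm at most $5/\ell_j$. Every point of $[0,\ell_j]$ is within $\ell_j/2+1$ of a column of $X_j$, so $d_j(f',f)\le4$. Hence $d_j(g_j,f)\le5w$, and $g_j$ is a child of $g_{j-1}$. Finally, $f(0)\in[-1,n]^q$, and the slope of $g_0$ has norm at most $1+10w/L\le2$. So $g_0$ meets the additional constraints defining $\mathcal F_0$. ∎

Each response $R_j(g)$ is Gaussian with variance at most $N_j$. For $j\ge1$, (3.15) gives $\mu^2N_j\ge2^j\ln T$. A deviation of $\mu N_j/4$ from the mean, in a given direction, therefore has probability at most

$$\exp(-\mu^2N_j/32)\le\omega_j:=T^{-2^j/32}. \tag{4.1}$$

**Lemma 4.2.** *If $I_c\ge\mu\mathbf 1_\Gamma$ for a fiber $\Gamma$, then both versions of the algorithm declare a fiber with probability at least $\kappa-o(1)$.*

*Proof.* Take the chain from Lemma 4.1. Step 1 keeps $g_0$ with probability $\kappa$, independently of the noise. By the definition of a mask and (3.15),

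$$\mathbb ER_0(g_0)\ge(1-2\epsilon)\mu N\ge(1+3\epsilon)\lambda\sqrt N.$$

So $g_0$ fails its test with probability at most $e^{-\epsilon^2\lambda^2/2}=o(1)$. For $j\ge1$, we have $\mathbb ER_j(g_j)\ge3\mu N_j/4$, and $g_j$ fails with probability at most $\omega_j$. Also, $\sum_{j\geq 1}\omega_j=o(1)$. If $g_0$ is kept and no member of the chain fails, a fiber is declared, whether or not an overflow occurs. ∎

It remains to control the false candidates. Under $H_{\Gamma_f}$, call $g\in\mathcal F_j$ *near* if $d_j(g,f)\le66w/\epsilon$, and *far* otherwise. Under $H_0$, call every candidate far. Each level has at most $C_1=O(1)$ near candidates.

**Lemma 4.3.** *Under $H_0$ or any $H_\Gamma$, a far candidate passes its test with probability at most $T^{-q(1+2\epsilon)}$ at level 0, and at most $\omega_j$ at level $j\ge1$.*

*Proof.* Let $\Gamma=\Gamma_f$, and suppose that $\|g-f\|\le2w$ in more than $\epsilon|X_j|/4$ columns of $X_j$. Two of these columns are at least $\epsilon\ell_j/16$ apart. It follows that $d_j(g,f)\le2w+64w/\epsilon$, so $g$ is near.

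Consequently, for a far candidate and $\|v\|\le\delta$, the sets $\Gamma_{g+v}$ and $\Gamma_f$ share at most $\epsilon N_j/4$ pixels in $X_j$. For $j\ge1$, the mean response is then at most $\mu N_j/4$, and (4.1) applies. At level 0, allowing for the remaining weight in the mask, the mean response is at most $\epsilon\mu N/2\le\epsilon\lambda\sqrt N$. The probability of passing is therefore at most

$$e^{-(1+\epsilon)^2\lambda^2/2}\le T^{-q(1+2\epsilon)}.$$

Under $H_0$ all means are zero, so the same bounds hold. ∎

**Lemma 4.4.** *Under $H_0$ or any $H_\Gamma$, with probability $1-o(1)$ the adaptive algorithm does not overflow and no far candidate survives level $J$.*

*Proof.* Run the algorithm without the overflow rule, and let $S_j$ be the number of survivors at level $j$. By Lemma 4.3, (3.17), and $T=m/w$,

$$\mathbb ES_0\le C_1+C(n/w)^qT^{-2\epsilon}.$$

The noise in $X_j$ is independent of the set of survivors at level $j-1$. Since $\Delta\omega_j\le1/4$ for large $n$,

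$$\mathbb ES_j\le C_1+\Delta\omega_j\,\mathbb ES_{j-1},\qquad\text{and hence}\qquad\mathbb ES_j\le2C_1+4^{-j}\,\mathbb ES_0.$$

The expected total charge in step 3 is thus at most

$$\sum_{j=1}^J\Delta\,2^{j-1}N\,\mathbb ES_{j-1}=O\big(2^JN+N\,\mathbb ES_0\big)=O\big(nw^q+sT^{-2\epsilon}\big).$$

This is $o(s)$, because $nw^q\le wn^q=s/T$. By Markov's inequality, an overflow has probability $o(1)$.

Finally, $n/w=O(2^JT)$, so the expected number of far survivors at level $J$ is at most

$$\Delta\omega_J\,\mathbb ES_{J-1}=O\big(T^{-2^J/32}(2^JT)^q\big).$$

This tends to zero, since $J\to\infty$ and $T\to\infty$. ∎

*Proof of Theorem 2.1.* The lower bounds are Propositions 3.2 and 3.4, and are trivial for $\theta\ge1$.

By Lemma 4.4, the adaptive algorithm has false alarm probability $o(1)$. For the nonadaptive version, (3.17) reads $|\mathcal F_0|=O(T^q)$. Lemma 4.3 then bounds its false alarm probability by $O(T^{-2q\epsilon})=o(1)$. By Lemma 4.2, each version has risk at most $1-\kappa+o(1)$, where

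$$\kappa\to\min\Big\{1,\ \frac{(1-2\epsilon)\theta}{(1+6\epsilon)^2}\Big\}.$$

Letting $\epsilon\to0$ completes the proof. ∎

*Proof of Theorem 2.2, properties 1–3.* Choose $\epsilon$ so that $(1-2\epsilon)\theta>(1+6\epsilon)^2$. Then $\kappa=1$ for large $n$, and the algorithm is deterministic. Properties 1 and 2 follow from Lemmas 4.4 and 4.2. Under $H_{\Gamma_f}$, these lemmas show that with probability $1-o(1)$ the algorithm returns a near candidate $g\in\mathcal F_J$. Since $g-f$ is affine and $\ell_J>n/2$, we have $\|g-f\|\le3d_J(g,f)=O(w)$ on $[0,n]$. ∎

## 5. Complexity

Let $q=1$. We count real arithmetic, comparisons, rounding, and evaluation of elementary functions at unit cost. We use the chirp-$z$ transform [13], which evaluates a trigonometric sum with $O(L)$ consecutive frequencies at any $O(L)$ equally spaced points in $O(L\ln L)$ operations.

*Proof of Theorem 2.2, property 4.* Step 1 takes $O(s)$ operations. For step 2 we construct masks that are trigonometric polynomials.

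Let $P=8L$, $M=\lceil2P/(\epsilon\delta)\rceil=O(L)$, and $e(u)=\exp(2\pi\sqrt{-1}\,u/P)$. The Fejér kernel

$$\phi(v)=\frac1P\sum_{|k|<M}\Big(1-\frac{|k|}M\Big)e(kv)=\frac{\sin^2(\pi Mv/P)}{PM\sin^2(\pi v/P)}$$

is a probability density on $[-P/2,P/2]$, where it is at most $P/(4Mv^2)$. Its mass outside $[-\delta,\delta]$ is therefore at most $P/(2M\delta)\le\epsilon/4$. Let $\chi$ be the $P$-periodic extension of $\mathbf 1_{(0,w]}$, and put

$$h(u)=\int_{-P/2}^{P/2}\phi(v)\chi(u-v)\,dv=\sum_{|k|<M}\hat h_k\,e(ku).$$

Each coefficient $\hat h_k$ has an elementary closed form.

Group the candidates $g=a+bx$ into blocks according to $i=\lfloor a/L\rfloor$. Let $V_i$ be the set of integers in $((i-4)L,(i+4)L]$. Define $h_g(x,y)=h(y-g(x))$ for $x\in[L]$ and $y\in V_i$, and $h_g=0$ elsewhere.

This is a mask. Indeed, $V_i$ is a complete set of residues modulo $P$, so for each $v$ the function $\chi(y-g(x)-v)$ selects exactly $w$ points per column. For $|v|\le\delta$, these points form $\Gamma_{g+v}\cap X_0$, since that set lies in the rows $V_i$. All rows of $V_i$ are within $5L$ of $a$.

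Within block $i$, the responses are

$$R_0(a+bx)=\sum_{|k|<M}\hat h_k\,e(-ka)\sum_{x=1}^Le(-kbx)\sum_{y\in V_i}e(ky)I(x,y).$$

We evaluate these sums from the inside out. For each $x$, one chirp-$z$ transform gives the inner sum for all $k$. For each $k$, another gives the middle sum for all $b$. For each $b$, a third gives the outer sum for all $a$ in the block. This makes $O(L)$ transforms per block. There are $O(n/L)$ blocks, so step 2 costs $O(nL\ln L)=O(s\ln m)$ operations.

The overflow rule limits the cost of the sums in step 3 to $O(s)$. It remains to list the children without repetition. Represent a candidate by its two integer grid coordinates $(u,v)$, and keep the survivors in lexicographic order. The children of $(u,v)$ are the pairs $(u+u',2v+v')$, where $(u',v')$ ranges over a fixed set of at most $\Delta$ offsets. Each of these maps preserves the order. Merging at most $\Delta$ sorted lists therefore produces the distinct children in time linear in the number of parents. Over all levels there are at most $|\mathcal F_0|+\epsilon s=O(s)$ parents, which completes the proof. ∎

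The difference between the two sampling models is most visible at fixed contrast.

**Corollary 5.1.** *Let $q=w=1$, and fix $\mu/\sigma>0$ and $\alpha\in(0,1)$. For large $n$, risk at most $\alpha$ is attainable with $O(n)$ reads and $O(n)$ operations, where the constants depend on $\mu/\sigma$ and $\alpha$. Every nonadaptive algorithm with risk at most $\alpha$ needs a budget of at least*

$$\big(2(1-\alpha)-o(1)\big)\,\frac{\sigma^2}{\mu^2}\,n\ln n.$$

*Proof.* Tune the algorithm to the contrast $\sqrt2\,\mu_{\rm ad}$, so that $\theta=2$. Its guarantees hold along every sequence satisfying (2.1). Hence there is an $m_0$ such that, whenever $m\ge m_0$ and $n/m\ge m_0$, the budget and operation bounds hold and the two error probabilities sum to at most $\alpha$. Fix an integer $m\ge m_0$ with $\sqrt2\,\mu_{\rm ad}\le\mu$. Properties 1, 2, and 4 of Theorem 2.2 give the first claim.

For the second, take $m\sim c\ln n$ with $0<c<2(1-\alpha)\sigma^2/\mu^2$. By Theorem 2.1, $\mathcal R_{\rm na}\to1-c\mu^2/(2\sigma^2)>\alpha$. A smaller budget cannot reduce the minimax risk. ∎

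## 6. Discussion

For one straight fiber on a known background in Gaussian noise, Theorem 2.1 determines the tradeoff between contrast, budget, and error throughout the regime $w\ll m\ll n$. It also supports the strip sampling proposed in [9]. A single strip, followed by a number of additional reads that is negligible in expectation, is asymptotically as good as any adaptive strategy. Below the threshold, it is asymptotically optimal to search a random part of the image thoroughly and ignore the rest.

Several questions remain. Our thresholds are asymptotic, the grid (3.16) was chosen for ease of proof and gives large constants, and we have not evaluated the algorithm on real images. We have not determined the sharp constants for unknown piecewise constant backgrounds, for curved fibers, or for fibers that end inside the image. Finally, for $q\ge2$ our results concern only the number of reads. There the number of candidates in (3.17) can greatly exceed the budget, and we do not know whether the threshold can be reached in time nearly linear in $s$.

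## Appendix A. Stable approximation of a digital line

The following lemma replaces a line by a nearby one whose pixels are insensitive to small displacements. The parameters $r$ and $\delta$ are those of (3.16).

**Lemma A.1.** *Let $f$ be a line, and let $X$ be a strip of $\ell\ge r$ consecutive columns. There is a line $f'$ with $\|f'-f\|\le1$ on $X$ such that every line $g$ with $\|g-f'\|\le2\delta$ on $X$ satisfies*

$$|\Gamma_f\cap\Gamma_g\cap X|\ge(1-\epsilon)w^q\ell.$$

*Proof.* In each column, $\Gamma_f$ and $\Gamma_g$ are products of $q$ intervals. The fraction of $\Gamma_f$ missed by $\Gamma_g$ is at most the sum of the fractions missed in the $q$ coordinates. Since $9q/r\le\epsilon$, it suffices to treat a scalar line $f(x)=a+bx$ and to show that the missed fraction, averaged over columns, is at most $9/r$.

If $w\ge r$, take $f'=f$. In each column at most $2\delta+1\le2w/r$ pixels are missed.

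Now let $w<r$, so that $2\delta<r^{-2}$. By Dirichlet's approximation theorem, there are integers $u$ and $1\le v\le r$ with $|vb-u|\le1/r$. Put $F(x)=vf(x)-ux$. For integer $x$,

$$\lfloor f(x)\rfloor=\Big\lfloor\frac{\lfloor F(x)\rfloor+ux}v\Big\rfloor. \tag{A.1}$$

We claim that there is an affine $F'$ with $\lfloor F'\rfloor=\lfloor F\rfloor$ on $X$ whose slope $c$ satisfies $1/\ell\le|c|\le1/r$. If $|vb-u|\ge1/\ell$, take $F'=F$. Otherwise, $\lfloor F\rfloor$ is monotone on $X$ and takes at most two values, which are consecutive. We can then choose an integer $k$, a sign, and a half-integer $x_0$ adjacent to a column of $X$, such that $\lfloor F(x)\rfloor$ equals $k$ when $\pm(x-x_0)>0$ and $k-1$ otherwise. Since $|x-x_0|<\ell$ on $X$, the function $F'(x)=k\pm(x-x_0)/\ell$ proves the claim.

Call a column *bad* if $F'(x)$ is within $1/r$ of an integer. At most $|c|\ell+2\le3|c|\ell$ integers arise in this way. Each accounts for at most $2/(r|c|)+1\le3/(r|c|)$ columns. Thus there are at most $9\ell/r$ bad columns.

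Define $f'(x)=(F'(x)+ux)/v$. By (A.1), $\lfloor f'\rfloor=\lfloor f\rfloor$ on $X$, so $|f'-f|\le1$ there. If $|g-f'|\le2\delta$ on $X$, then

$$|vg(x)-ux-F'(x)|<1/r.$$

In every column that is not bad, $vg(x)-ux$ therefore has the same integer part as $F(x)$. Applying (A.1) to both $f$ and $g$ gives $\lfloor g(x)\rfloor=\lfloor f(x)\rfloor$. Hence $\Gamma_g$ and $\Gamma_f$ coincide in that column. ∎
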